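# STAGNATION OF GMRES DETERMINES THE EIGENVECTORS UP TO SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a nonsingular complex $n\times n$ matrix $V$ and one integer $m$ with $1\le m\le n-1$. Consider the vectors $\lambda$ of distinct nonzero complex eigenvalues for which GMRES, applied to $V\,\mathrm{diag}(\lambda)V^{-1}$, stagnates for $m$ steps on some complex right-hand side. We show that this set determines $V$ up to a unitary left factor, column scaling, and transposition of an orthogonal summand of the coefficient matrix. No genericity assumption is needed. We also show that inclusion between two such sets forces an inequality between the norms of all polynomials in the corresponding matrices. For complete stagnation, we show that the validity of the converse is governed by convexity of the range set of the stagnation system, and we prove this convexity for extreme eigenvector matrices. As a by-product, we classify the $n\times n$ matrices with distinct eigenvalues that have the same spectral norm for every polynomial.

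**Key words.** Iterative methods, GMRES, stagnation, eigenvectors, inverse problems, principal minors.

**Running Title:** Stagnation Determines the Eigenvectors

## 1. Introduction.

The GMRES method [13] for $Ax=b$ is said to *$m$-stagnate* if its first $m$ iterations leave the residual unchanged. For an $n\times n$ matrix, the case $m=n-1$ is called *complete stagnation*. Eigenvalues alone cannot rule this out [7]. Zavorin, O'Leary, and Elman [16] therefore fixed the eigenvector matrix $V$ and let the eigenvalues vary. They proposed to judge $V$ by the set of spectra for which some right-hand side stagnates, regarding a larger set as a sign of worse eigenvectors.

In this paper we ask how much this set knows about $V$. For each spectrum it records a single yes or no about one iteration, and it contains no rate of convergence. Nevertheless, we show that if all complex spectra and right-hand sides are allowed, it determines $V$ up to three operations that never affect it:

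1. multiplication on the left by a unitary matrix;
2. scaling of the columns;
3. replacement of $V_1\oplus V_2$ by $V_1\oplus V_2^{-T}$.

This holds for every nonsingular $V$ and for each single value of $m$ between $1$ and $n-1$. In particular, the stagnating spectra for one $m$ determine the worst-case GMRES residual at every step for every spectrum.

For $n=2$ the answer can be read from [16, §3], since $V$ then has only one essential parameter, its condition number. In general there are $(n-1)^2$ real parameters. Some coincidences between stagnation sets were found in [16, Theorems 2.5 and 4.3], and our result gives the complete list. Later work on stagnation, such as [11, 14], gives conditions under which a specified matrix does or does not stagnate. We know of no earlier treatment of the inverse problem.

The closest inverse results start from numerical data. Fortier Bourque and Ransford [6] showed that the singular values of all shifts of a generic matrix determine it up to finitely many unitary similarity classes. Matrices with $\|f(A)\|=\|f(B)\|$ for all polynomials $f$ have been analyzed for orders 2 and 3 [1], when one of them is a triangular Toeplitz matrix with nonzero superdiagonal [5], and, in the language of multiplier algebras, for complete Pick kernels [2]. Our argument settles this last problem for all $n\times n$ matrices with $n$ distinct eigenvalues. Its main external tool is a theorem of Loewy on principal minors [10].

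In Section 2 we show how to turn a separating hyperplane into a spectrum. In Section 3 we use this to prove that a larger set of stagnating spectra forces larger norms for all functions of the matrix, which gives a precise form to the proposal in [16]. Section 4 contains the classification. It also shows that, for complete stagnation and a matrix $V$ with no orthogonal splitting, any neighborhood of one suitable spectrum is enough. In Section 5 we treat extreme eigenvector matrices and prove a convexity property that was observed numerically in [16].

## 2. Stagnating Spectra.

We use the following conventions.

1. We have $n\ge2$ and $1\le m\le n-1$. The matrices $V,\tilde V\in\mathbb C^{n\times n}$ are nonsingular, with Gram matrices $W=V^HV$ and $\tilde W=\tilde V^H\tilde V$. Their columns need not be normalized.
2. GMRES runs in exact arithmetic from the initial guess zero. Right-hand sides are complex unit vectors, and all norms are 2-norms.
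3. For $d\in\mathbb C^n$ we write $D_d=\mathrm{diag}(d)$ and $A_V(d)=VD_dV^{-1}$. Thus spectra are ordered, with $d_j$ attached to column $j$ of $V$.
4. Powers and other functions of vectors are taken entrywise, and $e$ is the vector of ones. The set of vectors with distinct nonzero entries is $\Omega$.

Our object of study is

$$\mathcal L_m(V)=\{\lambda\in\Omega \mid \text{GMRES}(A_V(\lambda),b)\ m\text{-stagnates for some } b\}.$$

As in [16], let $F_V(y)=\overline{D_y}\,Wy$, and define the range set

$$S_V=\{F_V(y)\mid y^HWy=1\}.$$

It is a compact subset of the hyperplane $S_n=\{u\mid u^He=1\}$. If $b=Vy$ and $u=F_V(y)$, then

$$b^HA_V(d)\,b=u^Hd\qquad\text{for all } d\in\mathbb C^n. \tag{2.1}$$

GMRES$(A,b)$ $m$-stagnates iff $b^HA^kb=0$ for $k=1,\dots,m$. This gives the stagnation system of [16, Theorem 2.2] in the form

$$\mathcal L_m(V)=\{\lambda\in\Omega\mid u^H\lambda=u^H\lambda^2=\dots=u^H\lambda^m=0\ \text{ for some }u\in S_V\}. \tag{2.2}$$

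For $m=n-1$ and $\lambda\in\Omega$, these equations and $u^He=1$ form a nonsingular Vandermonde system. Denoting its solution by $u=G(\lambda)$, we have

$$\lambda\in\mathcal L_{n-1}(V)\iff G(\lambda)\in S_V. \tag{2.3}$$

### 2.1. The Convex Hull of $S_V$.

Define

$$h_V(d)=\min_{u\in S_V}\mathrm{Re}\,u^Hd.$$

By (2.1), this is the smallest eigenvalue of the Hermitian part of $A_V(d)$. We will use the following form of separation:

$$u\in S_n\setminus\mathrm{conv}\,S_V\ \Longrightarrow\ u^Hd=0\ \text{ and }\ h_V(d)>0\ \text{ for some } d. \tag{2.4}$$

To see this, choose $d_0$ with $\mathrm{Re}\,u^Hd_0<h_V(d_0)$ and put $d=d_0-(u^Hd_0)e$.

The first lemma combines (2.4) with a standard use of the Cayley transform.

**LEMMA 2.1.** *The following are equivalent.*

(a) $S_V\subseteq\mathrm{conv}\,S_{\tilde V}$.

(b) $h_V(d)\ge h_{\tilde V}(d)$ *for all* $d$.

(c) $h_V(d)>0$ *whenever* $h_{\tilde V}(d)>0$.

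(d) $\|A_V(d)\|\le\|A_{\tilde V}(d)\|$ *for all* $d$.

*Proof.* Clearly (a) implies (b), and (b) implies (c). If (a) fails, then (2.4), applied to $\tilde V$, gives $u\in S_V$ and $d$ with $h_V(d)\le \mathrm{Re}\,u^Hd=0<h_{\tilde V}(d)$. Hence (c) implies (a).

If $I-X$ is nonsingular and $C=(I+X)(I-X)^{-1}$, then

$$C+C^H=2(I-X)^{-H}(I-X^HX)(I-X)^{-1}.$$

The map $d\mapsto(1+d)/(1-d)$ is a bijection from the product of open unit disks to the product of open right half-planes. By the identity above, it carries $\{d\mid\|A_V(d)\|<1\}$ onto $\{d\mid h_V(d)>0\}$. The map does not depend on $V$, so (c) is equivalent to an inclusion of unit balls, which is (d). □

When these conditions hold we write $V\preceq\tilde V$. For every spectrum $\lambda$, the field of values and the pseudospectra of $A_V(\lambda)$ then lie inside those of $A_{\tilde V}(\lambda)$. Likewise, the ideal GMRES bound $\min\|p(A)\|$, taken over $\deg p\le k$ with $p(0)=1$, is no larger for $V$ than for $\tilde V$ at any step $k$.

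### 2.2. From a Hyperplane to a Spectrum.

Call $u\in S_n$ *nondegenerate* if $\sum_{j\in J}u_j\ne0$ for every nonempty index set $J$. The weighted power sum equations in the next proof also arise in the study of polynomials with prescribed fixed-point multipliers [15].

**LEMMA 2.2.** *The nondegenerate points of $S_V$ are dense in $S_V$. Every nondegenerate $u\in S_n$ equals $G(\lambda)$ for some $\lambda\in\Omega$.*

*Proof.* The sum $\sum_{j\in J}\bar y_j(Wy)_j$ is a homogeneous polynomial in the real and imaginary parts of $y$. It is not identically zero, since it equals $w_{ii}$ at the $i$th coordinate vector for $i\in J$. There are finitely many $J$, and the first claim follows.

The $n-1$ homogeneous equations $u^H\lambda^k=0$, $1\le k\le n-1$, have a solution $\lambda\neq0$ in $\mathbb C^n$. Let $\zeta_1,\dots,\zeta_r$ be the distinct nonzero values among its entries. Let $\omega_i$ be the sum of the $\bar u_j$ with $\lambda_j=\zeta_i$, so that $\omega_i\ne0$. If $r\le n-1$, the equations $\sum_i\omega_i\zeta_i^k=0$, $1\le k\le r$, force every $\omega_i$ to vanish. Hence $r=n$ and $\lambda\in\Omega$. □

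By (2.3), the set $\mathcal L_{n-1}(V)$ therefore determines $S_V$. For smaller $m$ we learn only which members of a special family of affine subspaces meet $S_V$. The next lemma shows that this family is large enough for our purpose.

**LEMMA 2.3.** *Let $u\in S_n$ be nondegenerate. For a dense set of vectors $d$ in $u^\perp=\{d\mid u^Hd=0\}$, there are $\lambda\in\Omega$ and a polynomial $f$ such that*

$$u^H\lambda^k=0\quad(1\le k\le m),\qquad \deg f\le m,\qquad f(0)=0,\qquad d=f(\lambda).$$

*Proof.* Put $\mu_k(\lambda)=u^H\lambda^k$. The Jacobian of $(\mu_1,\dots,\mu_n)$ has entries $k\bar u_j\lambda_j^{k-1}$, so it is nonsingular on $\Omega$. Hence

$$\mathcal Z=\{\lambda\in\Omega\mid\mu_1(\lambda)=\dots=\mu_m(\lambda)=0\}$$

is a complex manifold, nonempty by Lemma 2.2, on which $\mu_{m+1},\dots,\mu_n$ are local coordinates. Consider the polynomial map

$$\Psi:\mathcal Z\times\mathbb C^m\to u^\perp,\qquad \Psi(\lambda,c)=\sum_{k=1}^mc_k\lambda^k .$$

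We must show that its image is dense.

Fix $\lambda\in\mathcal Z$ with $\mu_{m+1}(\lambda)\ne0$. The tangent space of $\mathcal Z$ at this point is

$$T=\Big\{\delta\ \Big|\ \sum_j\bar u_j\lambda_j^i\delta_j=0,\ \ i=0,\dots,m-1\Big\}.$$

At $c=(1,0,\dots,0)^T$, the differential of $\Psi$ has range $T+\mathrm{span}\{\lambda,\dots,\lambda^m\}$. Given $x\in u^\perp$, we seek $\gamma_2,\dots,\gamma_m$ with $x-\sum_{k=2}^m\gamma_k\lambda^k\in T$. The condition with $i=0$ holds automatically. The other conditions, which are absent if $m=1$, read

$$\sum_{k=2}^m\mu_{i+k}\,\gamma_k=\sum_j\bar u_j\lambda_j^ix_j,\qquad i=1,\dots,m-1.$$

The matrix of this system has zeros above its antidiagonal and $\mu_{m+1}$ along it, so it is nonsingular. Thus the differential is onto, and the image of $\Psi$ has nonempty interior in $u^\perp$.

The set $\mathcal Z$ is defined by polynomial equations and inequations. By Chevalley's theorem [8, Theorem 3.16], the image of $\Psi$ is constructible, that is, a finite union of sets defined in the same way. A constructible subset of a complex vector space either lies in a proper algebraic subset or contains the complement of one. Since the image has an interior point, the second alternative holds. □

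## 3. Comparing Two Eigenvector Matrices.

We can now show that eigenvectors with more stagnating spectra are worse in the sense of Lemma 2.1.

**THEOREM 3.1.** *If $\mathcal L_m(V)\subseteq\mathcal L_m(\tilde V)$ for one value of $m$, then*

$$\|VDV^{-1}\|\le\|\tilde VD\tilde V^{-1}\|\qquad\text{for every diagonal matrix }D.$$

*Proof.* Suppose not. By Lemmas 2.1 and 2.2, there is a nondegenerate $u\in S_V$ outside the compact set $\mathrm{conv}\,S_{\tilde V}$. By (2.4), the open subset of $u^\perp$ on which $h_{\tilde V}>0$ is nonempty. It therefore contains a vector $d=f(\lambda)$ of the kind described in Lemma 2.3.

By (2.2), $\lambda\in\mathcal L_m(V)$. On the other hand, with $\tilde A=A_{\tilde V}(\lambda)$, every unit vector $b$ satisfies

$$\mathrm{Re}\,b^Hf(\tilde A)b\ge h_{\tilde V}(d)>0.$$

Since $f(0)=0$ and $\deg f\le m$, the numbers $b^H\tilde A^kb$, $1\le k\le m$, cannot all vanish. Hence $\lambda\notin\mathcal L_m(\tilde V)$, a contradiction. □

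The last step is the familiar definiteness test for non-stagnation [3, 14]. It gives $\|I-\varepsilon f(\tilde A)\|<1$ for small $\varepsilon>0$. So if even one of the norm inequalities fails, then for each $m$ there is a spectrum on which restarted GMRES($m$) can stall forever with eigenvectors $V$, but converges for every right-hand side with eigenvectors $\tilde V$.

For $m=1$ the converse of Theorem 3.1 holds, because one-step stagnation means that zero lies in the field of values. For complete stagnation it depends on convexity.

**THEOREM 3.2.** *If $S_{\tilde V}$ is convex, then $V\preceq\tilde V$ implies $\mathcal L_m(V)\subseteq\mathcal L_m(\tilde V)$ for every $m$. If $S_{\tilde V}$ is not convex, then there is a $V\preceq\tilde V$ with $\mathcal L_{n-1}(V)\not\subseteq\mathcal L_{n-1}(\tilde V)$.*

*Proof.* The first claim follows from Lemma 2.1(a) and (2.2).

For the second, note that $F_{\tilde V}(y)$ is $y^H\tilde Wy$ times a point of $S_{\tilde V}$. By nonconvexity, there are vectors $y^{(1)},\dots,y^{(r)}$ with

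$$u=\sum_iF_{\tilde V}(y^{(i)})\in S_n\setminus S_{\tilde V}.$$

After a small perturbation and a common rescaling, we may assume that $y^{(1)}$ has no zero entry. Let $Y_i=\mathrm{diag}(y^{(i)})$, and choose $V$ with the positive definite Gram matrix $W=\sum_i\overline{Y_i}\,\tilde WY_i$. Then

$$F_V(x)=\sum_iF_{\tilde V}(Y_ix).$$

Hence $S_V\subseteq\mathrm{conv}\,S_{\tilde V}$ and $u=F_V(e)\in S_V$. Since $S_{\tilde V}$ is closed, Lemma 2.2 gives a point $G(\lambda)\in S_V\setminus S_{\tilde V}$ near $u$. Now apply (2.3). □

Nonconvexity was reported in [16] on the basis of a computation. The following example can be checked by hand.

**Example.** Let

$$W_0=\begin{pmatrix}2&-1&0\\-1&2&0\\0&0&1\end{pmatrix},\quad c=\begin{pmatrix}1\\1\\1/2\end{pmatrix},\quad W_1=W_0+cc^T,\quad W=\begin{pmatrix}W_1&c\\c^T&1\end{pmatrix}.$$

We have $u_4=0$ iff $(Wy)_4=0$ or $y_4=0$. So the slice $u_4=0$ of $S_V$ is $T_0\cup T_1$, where $T_i$ is the range set for the Gram matrix $W_i$. On $T_0$ the entry $u_3$ is real. On $T_1$ we have $|y_3|\le1$, and hence

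$$\mathrm{Re}\,u_1=3|y_1|^2+\tfrac12\mathrm{Re}\,\bar y_1y_3\ge-\tfrac1{48}.$$

The direction $y=(1,3,0)^T$ gives the point $(-1,15,0)^T/14$ of $T_0$. The direction $y=(0,1,i)^T$ gives a point of $T_1$ with $u_1=0$ and $u_3$ not real. Their midpoint has $u_1=-1/28$ and $u_3$ not real, so it lies in neither set.

## 4. Eigenvector Matrices with the Same Stagnating Spectra.

We call $V$ and $\tilde V$ *equivalent* if, after the same reordering of the columns of both,

$$V=U\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix},\qquad \tilde V=\tilde U\begin{pmatrix}V_1&0\\0&V_2^{-T}\end{pmatrix}\Delta. \tag{4.1}$$

Here $U$ and $\tilde U$ are unitary, $\Delta$ is nonsingular and diagonal, and either of the square matrices $V_1$, $V_2$ may be absent. In this case, for every $d$,

$$U^HA_V(d)U=A_1\oplus A_2,\qquad \tilde U^HA_{\tilde V}(d)\tilde U=A_1\oplus A_2^T, \tag{4.2}$$

where $A_i$ has eigenvector matrix $V_i$ and the corresponding entries of $d$ as eigenvalues.

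**THEOREM 4.1.** *For nonsingular $V,\tilde V\in\mathbb C^{n\times n}$, the following are equivalent.*

(a) $\mathcal L_m(V)=\mathcal L_m(\tilde V)$ *for some $m$ with $1\le m\le n-1$.*

(b) $\mathcal L_m(V)=\mathcal L_m(\tilde V)$ *for all such $m$.*

(c) $S_V=S_{\tilde V}$.

(d) $\|A_V(d)\|=\|A_{\tilde V}(d)\|$ *for all* $d\in\mathbb C^n$.

(e) *$V$ and $\tilde V$ are equivalent.*

The remaining difficulty is to pass from (d) to (e). We first recover a determinant from $h_V$, and then recover $V$ from the determinant.

### 4.1. From $S_V$ to a Determinant.

For $s,t\in\mathbb C^n$, let

$$p_V(s,t)=\det\big(D_s+W^{-1}D_tW\big)=\det\big(A_V(s)+A_V(\bar t)^H\big).$$

This is a several-variable version of the Kippenhahn polynomial of a field of values. It is homogeneous of degree $n$, and $p_V(e,e)=2^n$. Introduce the $2n\times2n$ matrix

$$M(W)=\begin{pmatrix}I\\W\end{pmatrix}\begin{pmatrix}I&W^{-1}\end{pmatrix}=\begin{pmatrix}I&W^{-1}\\W&I\end{pmatrix}.$$

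The identity $\det(I+BC)=\det(I+CB)$ gives

$$2^{-n}p_V(e+2s,\,e+2t)=\det\big(I+(D_s\oplus D_t)M(W)\big). \tag{4.3}$$

Thus $p_V$ has degree exactly one in each of its $2n$ variables. The coefficients on the right of (4.3) are the principal minors of $M(W)$.

Join indices $i$ and $j$ when $w_{ij}\ne0$. We call the connected components of this graph the *blocks* of $V$, and we call $V$ *indecomposable* if there is only one. Columns in different blocks are orthogonal. The polar decomposition shows that $V$ is a unitary matrix times a direct sum of indecomposable matrices $V_K$, one for each block $K$. Writing $p_K$ and $h_K$ for the functions belonging to $V_K$, we have

$$p_V=\prod_Kp_K,\qquad h_V=\min_Kh_K .$$

Below, $B[I|J]$ is the submatrix of $B$ with rows in $I$ and columns in $J$, and $I^c$ is the complement of $I$.

**LEMMA 4.2.** *If $V$ is indecomposable, then $p_V$ is irreducible over $\mathbb C$.*

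*Proof.* Suppose that the right side of (4.3) is a product of two nonconstant polynomials. We may take both constant terms to be 1. Each variable occurs in exactly one factor. Write $M=M(W)$, whose diagonal entries are 1. If variables number $a$ and $b$ occur in different factors, comparing coefficients of their product gives $1-M_{ab}M_{ba}=1$.

For the pair $s_i,t_j$, the product $M_{ab}M_{ba}$ is $(W^{-1})_{ij}w_{ji}$. This is positive for $i=j$, so $s_j$ and $t_j$ occur in the same factor. We obtain a partition of $\{1,\dots,n\}$ into nonempty sets $I$ and $J$ with $(W^{-1})_{ij}w_{ji}=0$ for all $i\in I$, $j\in J$.

Put $B=W[I|J]$. From $WW^{-1}=I$ we get $W^{-1}[I|J]=-(W[I|I])^{-1}B\,W^{-1}[J|J]$. Therefore

$$0=\mathrm{tr}\big(W^{-1}[I|J]\,B^H\big)=-\mathrm{tr}\big((W[I|I])^{-1}\,B\,W^{-1}[J|J]\,B^H\big).$$

Both $(W[I|I])^{-1}$ and $W^{-1}[J|J]$ are positive definite, so $B=0$. This contradicts indecomposability. □

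**LEMMA 4.3.** *Let $K$ be a block of $V$. Let $q(s,t)$ be a nonconstant homogeneous polynomial with $q(e,e)\ne0$ that is not divisible by $p_K$. Then*

$$q\big(d-h_K(d)e,\ \bar d-h_K(d)e\big)\ne0$$

*for all $d$ in an open dense subset of $\mathbb C^n$.*

*Proof.* Set $P(\tau,s,t)=p_K(s-\tau e,t-\tau e)$ and $Q(\tau,s,t)=q(s-\tau e,t-\tau e)$. As polynomials in $\tau$, both have nonzero constant leading coefficients. The polynomial $P$ arises from $p_K$ by an invertible linear change of the variables $(\tau,s,t)$, so it is irreducible by Lemma 4.2. Setting $\tau=0$ shows that it does not divide $Q$.

Hence the resultant $R(s,t)$ of $P$ and $Q$ with respect to $\tau$ is a nonzero polynomial. It follows that $R(d,\bar d)$ is a nonzero polynomial in the real and imaginary parts of $d$. Wherever it does not vanish, $P(\cdot,d,\bar d)$ and $Q(\cdot,d,\bar d)$ have no common root. Since $h_K(d)$ is a root of the first, the result follows. □

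**LEMMA 4.4.** *If $h_V=h_{\tilde V}$, then $p_V=p_{\tilde V}$. If $V$ is indecomposable, it is enough that $h_V=h_{\tilde V}$ on a nonempty open set.*

*Proof.* Let $K$ be a block of $V$. Near the vector with entries $-1$ on $K$ and $0$ elsewhere, we have $h_V=h_K$. If $V$ is indecomposable, this holds everywhere. Under either hypothesis, therefore, $h_K=h_{\tilde V}$ on a nonempty open set. On that set,

$$p_{\tilde V}\big(d-h_K(d)e,\ \bar d-h_K(d)e\big)=0.$$

By Lemma 4.3, $p_K$ divides $p_{\tilde V}$. The polynomials $p_K$ involve disjoint sets of variables, so their product $p_V$ divides $p_{\tilde V}$. The two polynomials have the same degree and the same nonzero value at $(e,e)$, so they are equal. □

### 4.2. From the Determinant to $V$.

Recall that a square matrix is *irreducible* if the directed graph of its nonzero entries is strongly connected. We use the following result.

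**THEOREM 4.5** (Loewy [10]). *Let $M$ and $\tilde M$ be matrices of order at least 4 over a field, with all corresponding principal minors equal. Suppose that $M$ is irreducible. Suppose also that, for every partition of the indices into sets $\alpha,\beta$ with at least two elements each, at least one of $M[\alpha|\beta]$ and $M[\beta|\alpha]$ has rank 2 or more. Then $\tilde M$ is diagonally similar to $M$ or to $M^T$.*

For general matrices the rank hypothesis is a real restriction. For $M(W)$ it follows from positive definiteness, and this is why Theorem 4.1 has no exceptional cases.

**LEMMA 4.6.** *If $V$ is indecomposable and $n\ge2$, then $M(W)$ satisfies the hypotheses on $M$ in Theorem 4.5.*

*Proof.* Label the indices of $M=M(W)$ by $1,\dots,n,1',\dots,n'$. The graph of $M$ contains the arcs $j\to j'$ and $j'\to j$ for every $j$, and the arc $i'\to j$ whenever $w_{ij}\neq0$. It is therefore strongly connected.

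Let $\alpha=I\cup J'$ with $I,J\subseteq\{1,\dots,n\}$, let $\beta$ be its complement, and assume $|\alpha|,|\beta|\ge2$. Then

$$M[\alpha|\beta]=\begin{pmatrix}0&W^{-1}[I|J^c]\\W[J|I^c]&0\end{pmatrix},\qquad M[\beta|\alpha]=\begin{pmatrix}0&W^{-1}[I^c|J]\\W[J^c|I]&0\end{pmatrix}.$$

Suppose both have rank at most 1. Then one of $W[J|I^c]$ and $W^{-1}[I|J^c]$ is zero or empty. The matrix $W^{-1}$ is also positive definite with a connected graph. After interchanging $(W,I,J)$ with $(W^{-1},J,I)$ if necessary, we may thus assume that $W[J|I^c]$ is zero or empty.

The diagonal of $W$ is positive, so $J\subseteq I$. If $J=I$, connectedness forces $I$ or $I^c$ to be empty, and then $\alpha$ or $\beta$ is empty. Hence $I\setminus J$ is nonempty.

The matrix $W[J^c|I]$ has rank at most 1 and contains the positive definite submatrix indexed by $I\setminus J$. So $I\setminus J$ is a single index $k$. Now $|\alpha|=2|J|+1$ and $|\beta|=2|I^c|+1$, which shows that $J$ and $I^c$ are nonempty. No edge joins these two sets, so $k$ has a neighbor $j\in J$ and a neighbor $i\in I^c$. Thus $W[J^c|I]$ contains the submatrix

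$$\begin{pmatrix}w_{kk}&w_{kj}\\w_{ik}&0\end{pmatrix},$$

which is nonsingular. This is a contradiction. □

*Proof of Theorem 4.1.* By (2.2), (c) implies (b), and (b) trivially implies (a). Theorem 3.1, applied in both directions, shows that (a) implies (d).

Assume (e). For a unit vector partitioned as $(b_1,b_2)$, we have $\bar b_2^HA_2^T\bar b_2=b_2^HA_2b_2$. By (4.2), the vector $U(b_1,b_2)$ for $V$ and the vector $\tilde U(b_1,\bar b_2)$ for $\tilde V$ give the same value in (2.1) for every $d$. They therefore give the same point $u$, which proves (c).

Finally, assume (d). Lemmas 2.1 and 4.4 give $p_V=p_{\tilde V}$. By Lemma 4.2, the blocks can be read from the variables occurring in the irreducible factors. So $V$ and $\tilde V$ have the same blocks, and corresponding factors are equal because of their normalization at $(e,e)$.

Fix a block $K$, with Gram matrices $W_K$ and $\tilde W_K$. We claim that

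$$\tilde W_K=\Delta_K^HB\Delta_K,\qquad B=W_K\ \text{ or }\ B=W_K^{-T}, \tag{4.4}$$

for a nonsingular diagonal $\Delta_K$. This is clear if $|K|=1$. Otherwise, by (4.3), $M(W_K)$ and $M(\tilde W_K)$ have the same principal minors. Since $M(W_K)^T=M(W_K^{-T})$, Theorem 4.5 and Lemma 4.6 show that $M(\tilde W_K)$ is diagonally similar to $M(B)$ for one of the two choices of $B$.

Comparing the lower left submatrices gives $(\tilde W_K)_{ij}=a_iB_{ij}c_j$ for some nonzero numbers $a_i,c_j$. The diagonal entries are positive, so $a_i=\rho_i\bar c_i$ with $\rho_i>0$. Both matrices are Hermitian, so $\rho_i=\rho_j$ whenever $B_{ij}\ne0$. By connectedness the $\rho_i$ have a common value $\rho$, and (4.4) holds with $\Delta_K=\sqrt\rho\,D_c$.

Collect the blocks with the first choice of $B$ into $V_1$ and the others into $V_2$. The Gram matrix of $V_2^{-T}$ is $(V_2^HV_2)^{-T}$, and nonsingular matrices with equal Gram matrices differ by a unitary left factor. Hence (4.4) gives (4.1). □

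### 4.3. Two Consequences.

Invariance of worst-case GMRES under transposition of the whole matrix is known; see [4]. Extending it to a summand gives the first corollary.

**COROLLARY 4.7.** *Suppose $\mathcal L_m(V)=\mathcal L_m(\tilde V)$ for one $m$. Then for every $\lambda$ with nonzero entries and every step $k$, the matrices $A_V(\lambda)$ and $A_{\tilde V}(\lambda)$ have the same worst-case GMRES residual norm over complex unit right-hand sides.*

*Proof.* The residual norm at step $k$ is the distance from $b$ to the span of $Ab,\dots,A^kb$. Its largest value is therefore

$$\max\{|z^Hb|\ \mid\ \|b\|\le1,\ \|z\|\le1,\ z^HA^jb=0\ \text{ for } 1\le j\le k\}.$$

By (4.2), it suffices to compare $A_1\oplus A_2$ with $A_1\oplus A_2^T$. Given a feasible pair for one of these, replace $(b_2,z_2)$ by $(\theta\bar z_2,\theta^{-1}\bar b_2)$, where $\theta=\|b_2\|/\|z_2\|$. If $b_2$ or $z_2$ vanishes, replace both by zero. The new pair is feasible for the other matrix and has the same value of $z^Hb$. □

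**COROLLARY 4.8.** *Let $A,B\in\mathbb C^{n\times n}$, and suppose $A$ has $n$ distinct eigenvalues. Then $\|f(A)\|=\|f(B)\|$ for all polynomials $f$ iff $A$ and $B$ are unitarily similar to matrices $A_1\oplus A_2$ and $A_1\oplus A_2^T$, respectively, where either summand may be absent.*

*Proof.* The condition is clearly sufficient. If the norms agree, then $A$ and $B$ have the same minimal polynomial, so $A=A_V(\lambda)$ and $B=A_{\tilde V}(\lambda)$ for a common $\lambda$ with distinct entries. By interpolation, every $d$ has the form $f(\lambda)$. Now apply Theorem 4.1 and (4.2). □

Some assumption on the eigenvalues is needed, as the pair $\mathrm{diag}(1,1,2)$ and $\mathrm{diag}(1,2,2)$ shows.

### 4.4. Are All Spectra Needed?

For complete stagnation, an arbitrarily small part of the set can already determine $V$.

**THEOREM 4.9.** *Let $V$ be indecomposable. There is a $\lambda^*\in\Omega$ with the following property. If $\mathcal L_{n-1}(V)$ and $\mathcal L_{n-1}(\tilde V)$ agree on some neighborhood of $\lambda^*$, then $V$ and $\tilde V$ are equivalent.*

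*Proof.* For a nonempty index set $J$ with indicator vector $e_J$, put $q_J=\sum_{j\in J}\partial p_V/\partial s_j$. Differentiating the determinant gives

$$q_J(d,\bar d)=\mathrm{tr}\Big(\mathrm{adj}\big(A_V(d)+A_V(d)^H\big)\,A_V(e_J)\Big).$$

In particular, $q_J(e,e)=2^{n-1}|J|\ne0$. Since $q_J$ has degree $n-1$, it is not divisible by $p_V$. Apply Lemma 4.3 to all the $q_J$, and subtract $h_V(d)e$ from a vector $d$ in the intersection of the resulting dense open sets. We obtain $d^*$ with $h_V(d^*)=0$ and $q_J(d^*,\overline{d^*})\ne0$ for every $J$.

The singular positive semidefinite matrix $A_V(d^*)+A_V(d^*)^H$ thus has a nonzero adjugate. Its null space is spanned by one unit vector $b$, and its adjugate is $\gamma bb^H$ with $\gamma>0$. The point $u^*=F_V(V^{-1}b)$ is consequently the only minimizer of $\mathrm{Re}\,u^Hd^*$ on $S_V$. It is nondegenerate, because $q_J(d^*,\overline{d^*})=\gamma\,(u^*)^He_J$. By Lemma 2.2, we may choose $\lambda^*$ with $G(\lambda^*)=u^*$.

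Suppose the two sets of stagnating spectra agree on a neighborhood $\mathcal O\subseteq\Omega$ of $\lambda^*$. At $(u^*,\lambda^*)$, the equations $u^H\lambda^k=0$, $1\le k\le n-1$, have a Jacobian of full row rank with respect to $\lambda$. By the implicit function theorem, $G(\mathcal O)$ contains an open neighborhood $\mathcal N$ of $u^*$ in $S_n$. By (2.3),

$$S_V\cap\mathcal N=S_{\tilde V}\cap\mathcal N.$$

For all $d$ near $d^*$, compactness shows that the minimizers of $\mathrm{Re}\,u^Hd$ on $S_V$ lie in $\mathcal N$. Such a point belongs to $S_{\tilde V}$ and is a local minimizer there. By (2.1), $h_V(d)$ is then a local minimum value of the Rayleigh quotient of the Hermitian part of $A_{\tilde V}(d)$. Every local minimum of a Hermitian Rayleigh quotient is global, so $h_V(d)=h_{\tilde V}(d)$ near $d^*$.

Lemma 4.4 now gives $p_V=p_{\tilde V}$. The proof of Theorem 4.1 shows that this implies equivalence. □

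## 5. Extreme Eigenvector Matrices.

Following [16], a matrix with unit columns is *extreme* if $n-1$ of its singular values are equal and the remaining one is different. By [16, Lemma 4.1], multiplying its columns by suitable numbers of a common modulus brings its Gram matrix to the form

$$W_\beta=I+\beta ee^T,\qquad \beta>-1/n,\quad\beta\neq0.$$

The squared condition number $\kappa(V)^2$ is the larger of $1+n\beta$ and its reciprocal. Moreover,

$$W_\beta^{-T}=W_{\beta'},\qquad\text{where }\ 1+n\beta'=(1+n\beta)^{-1}. \tag{5.1}$$

Thus the two equally conditioned extreme matrices of [16, Theorem 4.3] are related by transposition. For $n\ge3$ they are not related by a unitary factor and column scaling alone, since the products $w_{12}w_{23}w_{31}$ have opposite signs. So transposition cannot be omitted from Theorem 4.1.

The experiments in [16, §4.1] suggested that the range set of an extreme matrix is convex. We prove this by relaxing quadratic equations to convex inequalities, a device familiar from power flow analysis [9].

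**THEOREM 5.1.** *If $V$ is extreme, then $S_V$ is convex.*

*Proof.* By (5.1) and Theorem 4.1, we may assume $W=W_\beta$ with $\beta>0$. Let $R_\beta$ be the set of $u\in S_n$ that can be written as $u=a+x$, with $a\in\mathbb R^n$, $x\in\mathbb C^n$, and a real $\sigma$ satisfying

$$a_j\ge0,\qquad \sigma\ge0,\qquad |x_j|^2\le a_j\sigma,\qquad \beta\sum_jx_j=\sigma. \tag{5.2}$$

The first three conditions say that $\left(\begin{smallmatrix}a_j&x_j\\ \bar x_j&\sigma\end{smallmatrix}\right)$ is positive semidefinite, so $R_\beta$ is convex. We show that $S_V=R_\beta$.

Let $u=F_V(y)\in S_V$. Multiply $y$ by a number of modulus 1 so that $\theta=\beta e^Ty\ge0$. Then $u_j=|y_j|^2+\bar y_j\theta$, and (5.2) holds with $a_j=|y_j|^2$, $x_j=\bar y_j\theta$, and $\sigma=\theta^2$.

Conversely, suppose $u\in R_\beta$ has a representation with $\sigma=\sigma_0>0$. Write $u_j=\xi_j+i\eta_j$, so that $\mathrm{Im}\,x_j=\eta_j$ and $\sum_j\eta_j=0$. For $\sigma\ge\sigma_0$, the real quadratic

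$$r\mapsto r^2+\eta_j^2-\sigma(\xi_j-r)$$

is nonpositive at $r=\mathrm{Re}\,x_j$. Its larger root $r_j(\sigma)$ is therefore real and continuous in $\sigma$, and it satisfies $\mathrm{Re}\,x_j\le r_j(\sigma)\le\xi_j$.

The function $\beta\sum_jr_j(\sigma)-\sigma$ is nonnegative at $\sigma_0$ and tends to $-\infty$, so it has a zero $\sigma\ge\sigma_0$. For this $\sigma$, put $y_j=(r_j-i\eta_j)/\sqrt\sigma$. Then $\beta e^Ty=\sqrt\sigma$, and

$$F_V(y)_j=|y_j|^2+\bar y_j\sqrt\sigma=(\xi_j-r_j)+(r_j+i\eta_j)=u_j.$$

Summing over $j$ gives $y^HWy=1$, so $u\in S_V$.

Finally, $R_\beta$ contains a point represented with $\sigma>0$, obtained by taking $y$ proportional to $e$. Convex combinations with this point show that every point represented with $\sigma=0$ is a limit of points already treated. Since $S_V$ is closed, the proof is complete. □

For extreme matrices, we now have a full answer to both the comparison problem and the inverse problem.

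**COROLLARY 5.2.** *Let $\tilde V$ be extreme, and let $1\le m\le n-1$.*

(a) $\mathcal L_m(V)\subseteq\mathcal L_m(\tilde V)$ *iff* $V\preceq\tilde V$.

(b) *If $V$ has unit columns, then $\mathcal L_m(V)=\mathcal L_m(\tilde V)$ iff $V$ is extreme and $\kappa(V)=\kappa(\tilde V)$.*

(c) *If $V$ is extreme, then $\mathcal L_m(V)\subseteq\mathcal L_m(\tilde V)$ iff $\kappa(V)\le\kappa(\tilde V)$.*

*Proof.* Part (a) follows from Theorems 3.1, 3.2, and 5.1.

For (b), let $\tilde V$ correspond to $W_\beta$. It is indecomposable, so by Theorem 4.1 the two sets are equal iff $W$ is $\Delta^HW_\beta\Delta$ or $\Delta^HW_{\beta'}\Delta$ for a nonsingular diagonal $\Delta$. Unit columns force the diagonal entries of $\Delta$ to have a common modulus, and the claim follows from (5.1).

For (c), let $0<\beta\le\tilde\beta$. Replacing $\sigma$ by $\sigma\tilde\beta/\beta$ in (5.2) shows that $R_\beta\subseteq R_{\tilde\beta}$. Thus $\mathcal L_m$ increases with the condition number, and by (b) it increases strictly. □

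## 6. Conclusions.

For any one step $m$ between $1$ and $n-1$, the complex spectra that admit $m$-step stagnation determine the eigenvector matrix up to a unitary factor, column scaling, and transposition of an orthogonal summand. Inclusion between two such sets orders the norms of all functions of the corresponding matrices. The converse holds whenever the range set of the dominating matrix is convex, as it is for extreme matrices, and for complete stagnation this convexity is also necessary.

Our proofs use complex spectra and complex right-hand sides in an essential way. Real spectra cannot distinguish $V$ from $\overline V$, and we do not know whether real spectra and real right-hand sides suffice to determine a real $V$.
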